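# Recycling Rejected Drafts in Lossless Hierarchical Verification: A Quartic Speed Law for Short-Memory Drafters with Lipschitz Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint verification, as in Block Verification and Hierarchical Speculative Decoding, accepts a long prefix of a draft and discards the rest. Coupled Jacobi decoding keeps the rest as the next draft, but verifies token by token. Composing the two directly is biased, because the joint decision has already looked at the suffix. We give a backward scan that combines them losslessly. Among rules that use the scored probabilities and return a reusable draft, it maximizes both the accepted length and the probability of retaining each token.

We then bound the number of target calls. Suppose the drafter has summable memory and its logit error is a $\delta$-Lipschitz function of the sequence, with $\delta$ small. Our decoder generates $n$ exact tokens in $O(\delta^4n+\log\log(1/\delta))$ expected calls. The constant depends on the drafter's memory, but not on the size of its error. Already for the uniform binary drafter and long outputs, every decoder that scores $B$ prefixes per call needs $\Omega(\delta^4n/\log(nB))$ calls on some such target. Decoders that work token by token, or restart their sampling after every call, need order $\delta^2n$ calls in the worst case, up to logarithmic factors. We also show that the memory assumption cannot be dropped.

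## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) samples exactly from a target model by scoring a cheap draft in one parallel call. Block Verification (Sun et al., 2025) and Hierarchical Speculative Decoding, or HSD (Zhou et al., 2026), accept more of the draft by judging its tokens jointly. Zhou et al. explain this through a hierarchy in which excess draft mass in one branch pays for a deficit in another. Their aim is to get as much as possible from the branches that a single call makes accessible.

Many of those branches lie after the rejection point, and joint verification throws them away. Coupled Jacobi decoding (So et al., 2026) uses them to repair the rejected suffix with as few edits as possible. It can do so because tokenwise verification never inspects the suffix. Joint verification does inspect it, so a rejected suffix no longer has the law from which it was drafted.

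We show that this conflict can be removed at no cost in accepted length or retained tokens. The resulting method, *Recycled Hierarchical Decoding (RHD)*, edits every position with exactly the tokenwise probability. It correlates the edits so that the first one comes as late as under joint verification. When the drafter has short memory and its error varies slowly with the context, the combination is polynomially faster, in the worst case, than either ingredient.

**Our contributions are the following:**

- We construct an update rule that is simultaneously optimal for prefix acceptance and token retention among the valid rules of Section 4. Repeating it is lossless for every target (Theorems 1–3).
- For drafters with summable memory and $\delta$-Lipschitz error, RHD produces order $\delta^{-4}$ tokens per call on long outputs. In the worst case this is optimal up to one logarithm among all decoders that access the target through next-token queries, including approximate ones (Theorems 4 and 5).
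- In the same setting, the classes of *tokenwise* and *resetting* decoders are limited to $\delta^{-2}$ tokens per call in the worst case, up to logarithms (Theorem 6). The first class contains coupled Jacobi decoding. The second contains HSD and standard tree verification, even with drafters trained online.

## 2 Related Work

**Drafting Phase.** Speculative Jacobi Decoding (Teng et al., 2025) drafts from the distributions returned by the previous call. So et al. (2026) couple consecutive drafts to stabilize this iteration, and their method is the closest to ours on the drafting side. Zeng and Zanette (2026) carry pre-sampled noise across rounds. Grazzi and Zanella (2025) analyze Picard iteration for Metropolis chains. They find a square-root contraction like the one in Appendix C and identify the first wrong guess as the bottleneck. Their method for passing that bottleneck is biased.

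**Verification Phase.** Block Verification is optimal among single-draft verifiers after which generation continues afresh from the target law (Sun et al., 2025). This remains true with off-path information (Thomas et al., 2026). Pan (2026) obtains a first-order limit of $\log B/\mathrm{KL}$ tokens per call in a model with fresh target distributions. Our setting differs in that the error persists between nearby drafts and the decoder carries its randomness forward.

Anari et al. (2025) use sequence-level rejection to obtain polynomial gains for any-order models. With prefix queries alone, no significant speedup is possible without an assumption on the target (Anari et al., 2024). Our general lower bound follows the hidden-chain method of Nemirovski (1994). Our treatment of drafter memory adapts the coupling of Bressaud et al. (1999).

## 3 Revisiting Tokenwise and Joint Verification

Let $p$ and $q$ be the target and draft models on a finite vocabulary $\mathcal V$. A *row* is a next-token distribution. Let $y$ be the committed prefix, and let $X_{1:m}$ be drawn from rows $Q_1,\dots,Q_m$. One target call returns the rows $P_t=p(\cdot\mid yX_{<t})$. Put $r_t=P_t(X_t)/Q_t(X_t)$. Our decoder does not use the bonus token.

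**Tokenwise step.** The operation $\mathrm{Couple}(x;Q\to P)$ keeps $x$ with probability $\min\{1,P(x)/Q(x)\}$. Otherwise it samples from the normalized residual $(P-Q)_+$. If $x\sim Q$, the result has law $P$ and differs from $x$ with probability $\mathrm{TV}(P,Q)$. The retention probability at position $t$ is
$$\alpha_t=\min\{1,r_t\}.$$

**Joint step.** Given $X_{1:t}$, Block Verification accepts this prefix with probability $w_t$, where
$$w_0=1,\qquad w_t=\min\{1,w_{t-1}r_t\}\le\alpha_t .$$
With $R_t=r_1\cdots r_t$ and $R_0=1$, this reads $w_t=R_t/\max_{0\le s\le t}R_s$.

The capped prefix ratio of HSD is $R_t/\max_{0\le s<t}R_s=w_{t-1}r_t$. Up to a common factor, its two capped branch divergences are therefore $\sum_z(w_{t-1}P_t-Q_t)_+(z)$ and the same sum plus $1-w_{t-1}$. Substituting these into Section 5.2 of Zhou et al. (2026) gives exactly the formulas of Block Verification. The strict gap asserted in their Appendix D thus does not hold for those formulas, and we treat the two as one rule.

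## 4 Theoretical Foundations of Draft Recycling

### 4.1 Drafts and Valid Updates

The rows of a recycled draft depend on earlier drafts as well as on its own tokens. A filtration records this information position by position.

**Definition 1 (Draft).** On a finite probability space with filtration $(\mathcal F_t)$, a *draft* consists of an $\mathcal F_0$-measurable prefix $y$ and $\mathcal F_t$-measurable tokens $X_t$, together with their rows
$$Q_t(x)=\Pr[X_t=x\mid\mathcal F_{t-1}].$$

**Definition 2 (Valid Update).** An *update rule* reads $(X_t,Q_t,P_t)_{t\le m}$, uses private coins, and returns tokens $Z_{1:m}$. It is *valid* if, for every draft and every $t$,
$$\Pr[Z_t=z\mid\mathcal F_{t-1},Z_{<t}]=P_t(z).\tag{1}$$
Its *accepted length* $\tau$ is the length of the common prefix of $X$ and $Z$.

Equation (1) says that $Z$ is again a draft, now with rows $P_t$. Through position $\tau+1$, these are the target's rows for $Z$ itself, so those tokens can be committed. The later tokens can be reused.

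**Theorem 1 (Two Limits).** *For every valid rule, every draft and every $t\le m$,*
$$\Pr[\tau\ge t]\le\mathbb E w_t,\qquad \Pr[Z_t=X_t]\le\mathbb E\alpha_t .$$
(See Appendix A.1 for the proof.)

The first limit is the bound of Sun et al. (2025), adapted to Definition 1. The second is the maximal coupling bound. Applying $\mathrm{Couple}$ independently at all positions attains the second, but in general not the first.

### 4.2 Attaining Both Limits

We split each step of the hierarchical backward scan into two decisions. The scan first decides whether to edit the current token. It then decides whether this edit is the earliest one, in which case it stops.

> **Edit Probability**
> $$\mathrm{edit}_t=\frac{1-\alpha_t}{1-w_t}$$
> **Stopping Probability**, after an edit that produced $z$
> $$\mathrm{stop}_t(z)=\frac{(w_{t-1}P_t(z)-Q_t(z))_+}{(P_t(z)-Q_t(z))_+}$$

Both lie in $[0,1]$, with the convention $0/0=0$.

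**Algorithm 1: Recycling scan**

1. Set $Z_{1:m}=X_{1:m}$. With probability $w_m$, return $Z$.
2. For $t=m,m-1,\dots,1$, do the following with probability $\mathrm{edit}_t$:
   - draw $Z_t$ from the normalized $(P_t-Q_t)_+$;
   - with probability $\mathrm{stop}_t(Z_t)$, return $Z$.

**Theorem 2 (Simultaneous Optimality).** *Algorithm 1 returns almost surely and is valid. For every target, draft and $t\le m$,*
$$\Pr[\tau\ge t\mid\mathcal F_t]=w_t,\qquad \Pr[Z_t=X_t\mid\mathcal F_t]=\alpha_t .$$
(See Appendix A.2 for the proof.)

As in HSD, the branch at position $t$ settles the mass $w_{t-1}P_t$ and passes an excess of $1-w_{t-1}$ to its parent. The edits reshape that excess into exactly $(1-w_{t-1})P_t$. The token $Z_t$ therefore has the same law whether or not the scan continues.

## 5 Recycled Hierarchical Decoding

### 5.1 The Decoder

RHD maintains a draft of length $\gamma$ and commits at most $m\le\gamma$ tokens per call. We assume that $q$ has positive rows. The first draft is sampled from $q$.

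**Algorithm 2: One round of RHD**

1. **Score.** Call the target to obtain $P_1,\dots,P_\gamma$.
2. **Update.** Obtain $Z_{1:m}$ from Algorithm 1 and put $\sigma=\min\{\tau+1,m\}$. For $m<t\le\gamma$, set $Z_t=\mathrm{Couple}(X_t;Q_t\to P_t)$.
3. **Redraft.** For $t=1,\dots,\gamma$, set
$$Q'_t\propto P_t\,\frac{q(\cdot\mid yX'_{<t})}{q(\cdot\mid yX_{<t})},\qquad X'_t=\mathrm{Couple}(Z_t;P_t\to Q'_t).\tag{2}$$
4. **Commit.** Extend $X'$ by $\sigma$ tokens drawn from $q$, recording their rows. Append $X'_{1:\sigma}$ to $y$. The remaining $\gamma$ tokens and rows form the next draft.

Step 3 lets the drafter respond to the edits while keeping the correction that the target has just supplied. For a context-independent drafter, it changes nothing.

**Theorem 3 (Losslessness).** *For every target $p$, positive drafter $q$, $1\le m\le\gamma$ and $n\ge1$, every round of RHD starts from a draft in the sense of Definition 1. The first $n$ committed tokens have law $p$.* (See Appendix B for the proof.)

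### 5.2 Computational Efficiency

A round uses one target call on a single path, one sequential drafter pass over at most $\gamma+m$ positions, and $O(\gamma|\mathcal V|)$ further arithmetic. It needs no off-path target probabilities. In Theorem 4 below, $\gamma/m$ is only doubly logarithmic in $m$.

### 5.3 Illustrative Example

Take the context-independent models of Sun et al. (2025) on $\{\mathtt A,\mathtt B\}$, with $p(\mathtt A)=1/3$, $q(\mathtt A)=2/3$ and $m=2$. Algorithm 1 acts as follows.

| Draft | Probability | Law of $Z$ |
|---|---|---|
| AA | 4/9 | AA: 1/4, BA: 1/4, BB: 1/2 |
| AB | 2/9 | AB: 1 |
| BA | 2/9 | BA: 1/2, BB: 1/2 |
| BB | 1/9 | BB: 1 |

The mean accepted length is $11/9$, against $10/9$ for tokenwise verification. Both rules make $2/3$ of an edit on average.

The direct combination of joint verification and coupling fails here. Joint verification rejects the first token only for the draft AA, and does so with probability $3/4$. Applying $\mathrm{Couple}$ to the leftover A keeps it with probability $1/2$. The output BA then has probability $\frac49\cdot\frac34\cdot\frac12+\frac19=\frac5{18}$, whereas its target probability is $\frac29$.

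## 6 Number of Target Calls

### 6.1 Setting

Let $N$ be the number of target calls used to generate $n$ tokens. Drafter evaluations are not counted. Write $d$ for Hamming distance and $\|g\|=\max g-\min g$ for $g\in\mathbb R^{\mathcal V}$. Models with a finite horizon are padded with uniform rows.

**Definition 3 (Lipschitz Error).** Let $f_t(x)=\log p(\cdot\mid x_{<t})-\log q(\cdot\mid x_{<t})$, where both models have positive rows. The error is *$\delta$-Lipschitz* if, for all $T$ and all $x,x'\in\mathcal V^T$,
$$\sum_{t\le T}\|f_t(x)-f_t(x')\|^2\le\delta^2\,d(x,x').$$

For example, the target logits may equal the draft logits plus $\delta/2$ times a causal network that is 1-Lipschitz in Euclidean norm on one-hot inputs. The definition does not bound the size of the error or the range of its dependence.

**Definition 4 (Drafter Memory).** Let $v_k$ be the supremum of $\|\log q(\cdot\mid x)-\log q(\cdot\mid x')\|$ over prefixes of equal length whose last $k$ tokens agree. The drafter has *summable memory* if
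$$\chi=\exp\Big(\sum_{k\ge0}v_k\Big)<\infty .$$

Context-independent drafters have $\chi=1$. Every finite-order Markov drafter with probabilities bounded away from zero has finite $\chi$.

**Baselines.** A *$B$-decoder* is any randomized algorithm that knows $q$, $n$ and $\delta$, and learns about $p$ only through calls that return the rows of at most $B$ chosen prefixes. This allows trees, backtracking and unlimited computation. We also consider two classes of lossless decoders.

A decoder is **tokenwise** if each call scores one path and its randomness splits into independent seeds $U_1,\dots,U_n$ with the following properties.

- The symbol that call $i$ places at position $t$ is a function of $U_{1:t}$ and the rows at positions at most $t$ returned by earlier calls. It may be a committed token, a draft token or a blank. A finished decoder is regarded as repeating its output in later calls.
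- The output token $Y_t$ is a function of $U_{1:t}$ and target rows at positions at most $t$. Given $U_{<t}$, it has law $p(\cdot\mid Y_{<t})$.
- One of the first $N$ calls contains $Y_{<n}$.

Standard token verification and the Jacobi decoders of Teng et al. (2025) and So et al. (2026) are tokenwise.

A $B$-decoder is **resetting** if it has the following properties.

- It commits a token only after obtaining the target row at that token's prefix.
- At the start of each round, given all coins used and rows seen so far, the remaining output follows $p$ conditioned on the committed prefix.

This covers any decoder that draws a fresh draft or tree in each round and verifies it losslessly against the target. Block Verification and HSD are examples. The drafting distribution may depend arbitrarily on earlier calls.

### 6.2 Results

**Theorem 4 (Quartic Speed).** *Suppose the drafter has summable memory, its error is $\delta$-Lipschitz, and $0<\chi\delta^2\le1$. Run RHD with*
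$$m=\lceil(\chi\delta^2)^{-2}\rceil,\qquad J=1+\lceil\log_2\log_2(200m)\rceil,\qquad\gamma=Jm .$$
*Then, for every $n$ and every finite vocabulary,*
$$\mathbb EN\le2\chi^2\delta^4n+2J .$$
(See Appendix C for the proof.)

To see where the exponent comes from, take $\chi=1$. If consecutive drafts differ in $d$ places, the new draft rows have total squared Hellinger error $O(\delta^2d)$. The next update then makes $O(\sqrt{m\delta^2d})$ edits, so $d$ settles at $O(\delta^2m)$. Tokenwise verification needs $d$ to be small, which allows $m\approx\delta^{-2}$. Joint verification only needs $\delta^2d$ to be small, which allows $m\approx\delta^{-4}$.

In the next two theorems, $C$ is an absolute constant, $0<\delta\le1$, $n,B\ge2$, and $\mathcal V=\{\pm1\}$.

**Theorem 5 (Limit for All Decoders).**

*(a) Let $q$ be uniform. Suppose a $B$-decoder's output is within total variation $1/2$ of the target whenever the error is $\delta$-Lipschitz. Then, on one such target,*
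$$\mathbb EN\ge\frac14\Big\lfloor\frac{\delta^4n}{C\log(nB)}\Big\rfloor .$$

*(b) There is a positive drafter, depending on $n$, $B$ and $\delta$, for which the same statement holds with $\delta^2$ in place of $\delta^4$.*

(See Appendix D.1 for the proof.)

Part (b) shows that Theorem 4 cannot hold without some dependence on the drafter.

**Theorem 6 (Limits of Each Ingredient).** *Let $q$ be uniform. For every tokenwise decoder, there is a target with $\delta$-Lipschitz error on which*
$$\mathbb EN\ge\frac12\Big\lfloor\frac{\delta^2n}{C\log^2n}\Big\rfloor .$$
*For every resetting $B$-decoder, there is such a target on which*
$$\mathbb EN\ge\frac{\delta^2n}{C\log^2(nB)} .$$
(See Appendix D.2 for the proof.)

For the uniform binary drafter and long outputs, the bounds compare as follows.

| Decoder | Worst-case expected calls under $\delta$-Lipschitz error |
|---|---|
| Any tokenwise decoder | $\Omega(\delta^2n/\log^2n)$ |
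| Any resetting $B$-decoder | $\Omega(\delta^2n/\log^2(nB))$ |
| **RHD, one path per call** | $\le2\delta^4n+2J$ |
| Any $B$-decoder with error at most $1/2$ in total variation | $\Omega(\delta^4n/\log(nB))$ |

## 7 Conclusion

Joint verification need not consume the draft that it rejects. One backward scan attains the optimal accepted length and the optimal token retention, and returns a draft with known rows. For short-memory drafters with $\delta$-Lipschitz error, this gives order $\delta^{-4}$ tokens per call, which is optimal in the worst case up to a logarithm.

That logarithmic gap remains open. Theorem 4 also uses a bound on $\chi\delta^2$ to choose the draft length, and $\chi$ can be very large. We report no experiments and do not claim that current language model pairs satisfy its assumptions. Theorems 1–3 need neither the Lipschitz nor the memory assumption.

## Appendix

### A Theoretical Foundations

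#### A.1 Proof of Theorem 1

Given $\mathcal F_{t-1}$, the tokens $X_t$ and $Z_t$ have laws $Q_t$ and $P_t$. They agree with probability at most $\sum_z\min\{P_t(z),Q_t(z)\}=\mathbb E[\alpha_t\mid\mathcal F_{t-1}]$. This proves the second bound.

For the first bound, condition on $\mathcal F_0$. Suppose initially that each $Q_t$ is a function of $X_{<t}$, and use the filtration generated by the tokens. Put $u_t=\Pr[\tau\ge t\mid X_{1:t}]$. By (1),
$$Q_t(x)\,u_t(X_{<t},x)\le\Pr[Z_{<t}=X_{<t},\,Z_t=x\mid X_{<t}]=u_{t-1}P_t(x).$$
Hence $u_t\le\min\{1,u_{t-1}r_t\}$, and induction gives $u_t\le w_t$.

For a general draft, build a random table of rows down the prefix tree. At node $x_{<t}$, draw a row from the conditional law of $Q_t$ given $X_{<t}=x_{<t}$ and the rows at the ancestors of that node. Assign unreachable nodes arbitrarily. Sampling tokens from this table reproduces the joint law of $(X_t,Q_t,P_t)_{t\le m}$, which is all that the rule reads. Each fixed table gives a draft of the first kind. Averaging over tables completes the proof. ∎

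#### A.2 Proof of Theorem 2

Let $A_t$ be the event that the scan visits position $t$. Let $A_0$ be the event that it passes position 1 without returning. We prove by backward induction that
$$\Pr[A_t\mid\mathcal F_t]=1-w_t.\tag{3}$$
Step 1 gives this for $t=m$.

Assume (3) at $t\ge1$. The coins at position $t$ are independent of the draft and of $A_t$. Given $\mathcal F_t$, position $t$ is therefore unvisited with probability $w_t$, edited with probability $1-\alpha_t$, and visited but kept with probability $\alpha_t-w_t$.

Write $P=P_t$, $Q=Q_t$ and $w=w_{t-1}$. We have $\mathbb E[1-\alpha_t\mid\mathcal F_{t-1}]=\mathrm{TV}(P,Q)$, which is the normalizer of $(P-Q)_+$. Averaging over $X_t\sim Q$ gives the following probabilities, conditional on $\mathcal F_{t-1}$.

| Outcome at $t$ | Probability of this outcome and $Z_t=z$ |
|---|---|
| Not visited | $\min\{wP,Q\}(z)$ |
| Edited, scan stops | $(wP-Q)_+(z)$ |
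| Visited and kept | $\min\{P,Q\}(z)-\min\{wP,Q\}(z)$ |
| Edited, scan continues | $(P-Q)_+(z)-(wP-Q)_+(z)$ |

The first two outcomes make up $A_{t-1}^c$, and the last two make up $A_{t-1}$. Adding them in pairs gives
$$\begin{aligned}\Pr[A_{t-1}^c,\,Z_t=z\mid\mathcal F_{t-1}]&=wP(z),\\ \Pr[A_{t-1},\,Z_t=z\mid\mathcal F_{t-1}]&=(1-w)P(z).\end{aligned}\tag{4}$$
Summing over $z$ proves (3) at $t-1$. In particular $\Pr[A_0]=0$, so the algorithm returns almost surely.

By (4), $Z_t$ has law $P_t$ given $\mathcal F_{t-1}$ and the indicator of $A_{t-1}$. The tokens $Z_{<t}$ are determined by this information and the coins at positions below $t$. Those coins are independent of the draft, $A_{t-1}$ and $Z_t$ jointly. This proves (1).

An edit replaces a token with $P_t<Q_t$ by one with $P_t>Q_t$, so it always changes the token. The scan stops only at an edit. Hence $A_t=\{\tau<t\}$ almost surely, and both stated identities follow. ∎

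### B Losslessness of RHD

*Proof of Theorem 3.* Suppose a round starts from a draft. For the analysis, extend $X'$ by samples from $q$ to length $\gamma+m$. Let $\mathcal G_t$ be generated by $\mathcal F_{t\wedge\gamma}$, $Z_{1:t\wedge\gamma}$ and $X'_{1:t}$.

**The next state is a draft.** Equation (1) holds for $t\le m$ by Theorem 2. For $m<t\le\gamma$, the tokens $Z_{<t}$ are determined by $\mathcal F_{t-1}$ and independent coins. Conditioning on them leaves $X_t$ with law $Q_t$, so (1) follows from the property of $\mathrm{Couple}$.

The tokens $X'_{<t}$ are determined by $\mathcal F_{t-1}$, $Z_{<t}$ and further independent coins. Thus
$$\Pr[Z_t=z\mid\mathcal G_{t-1}]=P_t(z)\qquad(t\le\gamma).\tag{5}$$
The row $Q'_t$ is $\mathcal G_{t-1}$-measurable, so $X'_t$ has law $Q'_t$ given $\mathcal G_{t-1}$. The same holds for the appended tokens.

The index $\sigma$ is the first disagreement between $X$ and $Z$, capped at $m$. It is therefore a stopping time for $(\mathcal G_t)$. Splitting according to its value shows that $(X'_{\sigma+s},Q'_{\sigma+s})_{1\le s\le\gamma}$ is a draft for the filtration $\mathcal F'_s=\mathcal G_{\sigma+s}$. Moreover, $\mathcal F'_0$ contains $\mathcal F_0$ and determines the new committed prefix.

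**The output has law $p$.** Fix $x^*\in\mathcal V^n$. Let $M(y)$ be the probability that continuing $y$ under $p$ produces a sequence beginning with $x^*$. Then $M(y)=\sum_zp(z\mid y)M(yz)$.

For $t\le\sigma$, induction in (2) gives $X'_{<t}=Z_{<t}=X_{<t}$, $Q'_t=P_t$ and $X'_t=Z_t$. In particular, $P_t=p(\cdot\mid yZ_{<t})$ for these $t$. By (5), $M(yZ_{1:t\wedge\sigma})$ is a martingale. Each round therefore preserves the expectation of $M$ at the committed prefix.

This expectation starts at $p(x^*)$. After $n$ rounds at least $n$ tokens have been committed, and $M$ is the indicator that the first $n$ equal $x^*$. ∎

### C Expected Number of Target Calls

Write $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ and $H_t=H(P_t,Q_t)$. We use
$$H^2\le2,\qquad\mathrm{TV}\le H,\qquad H(P,Q)\le\tfrac14\|\log P-\log Q\|.\tag{6}$$
The second inequality is Cauchy–Schwarz. For the third, put $g=\log(P/Q)$ and $P^{(s)}\propto Qe^{sg}$. The curve $\sqrt{P^{(s)}}$ has Euclidean speed $\frac12(\mathrm{Var}_{P^{(s)}}g)^{1/2}\le\frac14\|g\|$. Integrate over $0\le s\le1$.

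**Lemma 1 (Rejection Probability).** $\Pr[\tau<m]\le2\big(\mathbb E\sum_{t\le m}H_t^2\big)^{1/2}$.

*Proof.* Put $s_t=\sqrt{w_t}$, so that $(1-s_t)^2\le(1-s_{t-1}\sqrt{r_t})^2$. We have $\mathbb E[r_t\mid\mathcal F_{t-1}]\le1$ and $\mathbb E[\sqrt{r_t}\mid\mathcal F_{t-1}]=1-H_t^2/2$. Therefore
$$\mathbb E[(1-s_t)^2\mid\mathcal F_{t-1}]\le(1-s_{t-1})^2+H_t^2 .$$
Summing gives $\mathbb E(1-s_m)^2\le\mathbb E\sum_{t\le m}H_t^2$. By Theorem 2, $\Pr[\tau<m]=\mathbb E(1-w_m)\le2\,\mathbb E(1-s_m)$. Apply Cauchy–Schwarz. ∎

**Lemma 2 (Spread of Edits).** *For every $T\le\gamma$,*
$$\mathbb E\,d(X_{1:T},X'_{1:T})\le\chi\,\mathbb E\,d(X_{1:T},Z_{1:T}).$$

*Proof.* Let $k_t$ be the length of the common suffix of $X_{1:t}$ and $X'_{1:t}$, with $k_t=\infty$ if they are equal. Define
$$\psi(k)=\chi\Big(1-\exp\Big(-\sum_{i\ge k}v_i\Big)\Big),\qquad\psi(\infty)=v_\infty=0 .$$
Then $0\le\psi\le\psi(0)=\chi-1$.

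Fix $t$ and put $k=k_{t-1}$. Equation (2) gives $Q'_t\ge e^{-v_k}P_t$. Hence, by (5),
$$\Pr[X'_t\ne Z_t\mid\mathcal G_{t-1}]\le1-e^{-v_k}.$$
The quantity $\mathbf 1[X'_t\ne X_t]+\psi(k_t)$ equals $\chi$ after a disagreement and $\psi(k+1)$ otherwise. It is thus at most
$$\psi(k+1)+\big(\chi-\psi(k+1)\big)\mathbf 1[X'_t\ne Z_t]+\chi\,\mathbf 1[Z_t\ne X_t].$$
Given $\mathcal G_{t-1}$, the first two terms have total expectation at most
$$\chi-\big(\chi-\psi(k+1)\big)e^{-v_k}=\psi(k).$$
Take expectations and sum over $t\le T$. The $\psi$ terms telescope, with $\psi(k_0)=0$ and $\psi(k_T)\ge0$. ∎

*Proof of Theorem 4.* Let the decoder continue indefinitely. For a given round, put
$$e_j=\mathbb E\sum_{t\le jm}H_t^2\qquad(1\le j\le J),$$
and let $e'_j$ be the same quantity for the next round.

**Step 1: one round.** Fix $j<J$ and put $T=(j+1)m$. By Theorem 2 and the property of $\mathrm{Couple}$, each position $t\le\gamma$ has $\Pr[Z_t\ne X_t]=\mathbb E\,\mathrm{TV}(P_t,Q_t)$. Lemma 2, (6) and Cauchy–Schwarz give
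$$\mathbb E\,d(X_{1:T},X'_{1:T})\le\chi\sum_{t\le T}\mathbb EH_t\le\chi\sqrt{Te_{j+1}} .$$
By (2), the row $Q'_t$ is the drafter's row at $yX'_{<t}$ tilted by the error at $yX_{<t}$. The next target row at this position is the same drafter row tilted by the error at $yX'_{<t}$. By (6), their Hellinger distance is at most $\frac14\|f_{|y|+t}(yX)-f_{|y|+t}(yX')\|$.

Since $\sigma\le m$, the first $jm$ positions of the next draft lie among the first $T$ positions of $X'$. Definition 3 now gives
$$e'_j\le\frac{\chi\delta^2\sqrt m}{16}\sqrt{(j+1)e_{j+1}}\le\frac1{10}\sqrt{(j+1)e_{j+1}},\tag{7}$$
where we used $m\le2(\chi\delta^2)^{-2}$.

**Step 2: $J$ rounds.** Put $\beta_j=(j+2)\,2^{2^{j-1}}/100$. The choice of $J$ ensures that $e_J\le2Jm\le\beta_J$ in every round. Since $(j+1)(j+3)\le(j+2)^2$, we also have
$$\tfrac1{10}\sqrt{(j+1)\beta_{j+1}}\le\beta_j .$$
Start from any round $i$ and apply (7) $J-1$ times. In round $i+J-1$ this gives $e_1\le\beta_1=0.06$. By Lemma 1, that round commits $m$ tokens with probability at least $1-2\sqrt{0.06}>1/2$. Call such a round *full*.

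**Step 3: counting.** The event $\{N\ge i\}$ is determined by the committed prefix before round $i$. By Appendix B, it belongs to the initial σ-field of that round and of every later round. Conditioning on it preserves Definition 1, so Steps 1 and 2 hold under this conditioning. Therefore
$$\mathbb EN=\sum_{i\ge1}\Pr[N\ge i]\le2\,\mathbb E\sum_{i=1}^N\mathbf 1[\text{round }i+J-1\text{ is full}].$$
At most $n/m$ rounds before round $N$ are full. The sum involves at most $J$ rounds from round $N$ onward. Thus $\mathbb EN\le2n/m+2J\le2\chi^2\delta^4n+2J$. ∎

### D Lower Bounds

In each proof we draw the target at random. A lower bound on the average of $\mathbb EN$ then holds for some fixed target. We use Hoeffding's inequality in the following form: the average of $b$ independent $\pm1$ variables deviates from its mean by at least $s$ in a given direction with probability at most $e^{-bs^2/2}$.

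#### D.1 Proof of Theorem 5

**The targets for (a).** Put
$$\theta=\delta^2/64,\qquad a=\tanh\theta\ge\theta/2,\qquad b=\lceil32a^{-2}\log(8nB)\rceil,$$
and let $\varepsilon=e^{-ba^2/32}\le1/(8nB)$. Form $K=\lfloor n/b\rfloor$ consecutive blocks $I_1,\dots,I_K$ of length $b$. We may assume $K\ge1$.

Draw independent uniform signs $z_t$. Define gates by $g_0=1$ and
$$c_j(x)=\frac1b\sum_{t\in I_j}z_tx_t,\qquad g_j(x)=\min\big\{1,\,(4c_j(x)/a-1)_+\big\}.$$
For $t\in I_j$, let
$$p(v\mid x_{<t})\propto\exp\big(\theta\,g_{j-1}(x)\,z_tv\big).\tag{8}$$
Rows outside the blocks are uniform.

Suppose $x$ and $x'$ differ at $d_j$ positions of $I_j$. The change in the gate satisfies $|\Delta g_j|^2\le|\Delta g_j|\le8d_j/(ab)$. Block $j+1$ therefore contributes at most
$$4\theta^2b\cdot\frac{8d_j}{ab}\le64\theta d_j=\delta^2d_j$$
to the sum in Definition 3. The error is thus $\delta$-Lipschitz.

Hoeffding's inequality gives two properties.

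- **(G1)** For fixed $x$, the probability over the signs of block $j$ that $g_j(x)>0$ is at most $\varepsilon$.
- **(G2)** For fixed signs and $x\sim p$, the probability that $g_j(x)<1$, given $g_{j-1}(x)=1$, is at most $\varepsilon$.

**Each call reveals one block.** Run a simulation with the decoder's coins. For $i\le K-1$, answer call $i$ as if $g_j\equiv0$ for all $j\ge i$. These answers depend only on the signs in blocks $1,\dots,i$. The queries of call $i$ are consequently independent of the signs in blocks $i,\dots,K$.

Each row involves at most one gate. By (G1), a simulated answer differs from the true answer with probability at most $\varepsilon$. The real and simulated runs thus agree through call $K-1$, except with probability $(K-1)B\varepsilon$.

If the simulation has finished by then, it did so without using the signs of block $K$. One more application of (G1) shows that the real output $Y$ satisfies
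$$\Pr[N<K,\ g_K(Y)=1]\le KB\varepsilon .$$
By (G2) and the accuracy assumption, $\Pr[g_K(Y)=1]\ge1/2-K\varepsilon$. Hence
$$\Pr[N\ge K]\ge1/2-2KB\varepsilon\ge1/4 .$$
Since $b=O(\delta^{-4}\log(nB))$, part (a) follows.

**The drafter for (b).** Now take $\theta=\delta/2$, and define $a$, $b$ and $\varepsilon$ from $\theta$ as before. Choose a code $E:\{\pm1\}^b\to\{\pm1\}^{8b}$ with pairwise distances above $2b$. Greedy selection finds one, because a ball of radius $2b$ contains at most an $e^{-b}$ fraction of the cube.

Use $K=\lfloor n/(9b)\rfloor$ blocks. In each, the drafter emits $b$ uniform data bits $u$, followed by the checksum $E(u)$. Each checksum bit is flipped independently with probability $\varepsilon/(16b)$. Rows outside the blocks are uniform.

The target follows (8) on data positions and equals the drafter elsewhere. Compute $c_j$ on the data positions, and use the gate
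$$g_j(x)=\max_{u:\ c_j(u)\ge a/2}\Big(1-\frac{d(\text{checksum of }x\text{ in block }j,\ E(u))}{b}\Big)_+ .$$
Here $|\Delta g_j|^2\le d_j/b$. Block $j+1$ contributes at most $4\theta^2d_j=\delta^2d_j$, so the error is $\delta$-Lipschitz.

A fixed checksum is at distance less than $b$ from at most one codeword, which gives (G1). The failure probability in (G2) is at most $e^{-ba^2/8}+\varepsilon/2\le\varepsilon$. The simulation argument applies unchanged, now with $b=O(\delta^{-2}\log(nB))$. ∎

#### D.2 Proof of Theorem 6

**The targets.** Split the $n$ positions into blocks $I_1,I_2,\dots$ of a length $b$ chosen below. The last block may be shorter. Put
$$\theta=\frac{\delta}{4\sqrt b},\qquad a=\tanh\theta,\qquad\text{so that}\quad\frac{\delta}{8\sqrt b}\le a\le\frac14 .$$
Draw independent uniform signs $\xi(t,u)$ for all positions $t$ and all $u\in\{\pm1\}^b$. Rows in the first block are uniform. For $t\in I_{j+1}$, let
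$$p(v\mid x_{<t})=\tfrac12\big(1+a\,\xi(t,x_{I_j})\,v\big).$$
Changing block $j$ affects only the rows of block $j+1$. It contributes at most $b(4\theta)^2=\delta^2$ to the sum in Definition 3, so the error is $\delta$-Lipschitz.

**Tokenwise decoders.** Take $b=\lceil(16\log(2n^2)/\delta)^2\rceil$ and $K=\lfloor(n-1)/b\rfloor$, and assume $K\ge1$. Let $X^i$ be the path in call $i$. Let $T_j$ be the first call whose path agrees with the output $Y$ on $I_j$. Then $N\ge T_K$.

Let $\mathcal E_t$ be generated by $U_{1:t}$ and all signs at positions up to $t$. The token $Y_t$ is $\mathcal E_t$-measurable. By induction on $i$, so is every $X^i_t$. In particular, $\{T_j\ge i\}\in\mathcal E_{jb}$.

Fix $j<K$, $i$ and $t\in I_{j+1}$, and put $\xi^*=\xi(t,Y_{I_j})$. On $\{T_j\ge i\}$, no call before $i$ has returned a row involving $\xi^*$. Condition on $\mathcal E_{t-1}$ and all other signs at position $t$. Then $X^i_t$ is a function of $U_t$ alone, whereas $Y_t=1$ has probability $(1+a\xi^*)/2$ given $\xi^*$. Averaging over $\xi^*=\pm1$ shows that $X^i_t\ne Y_t$ with conditional probability at least $a/2$. Iterating over $t\in I_{j+1}$ gives
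$$\Pr\big[T_j\ge i,\ X^i_{I_{j+1}}=Y_{I_{j+1}}\big]\le e^{-ab/2}\le e^{-\delta\sqrt b/16}\le\frac1{2n^2}.$$
Take a union bound over $i\le n$ and $j<K$. With probability at least $1/2$, $T_{j+1}\le n$ implies $T_j<T_{j+1}$ for every $j<K$. On this event, either $T_K>n$ or $T_K>\dots>T_1\ge1$. In both cases $N\ge K$, which proves the first bound.

**Resetting decoders.** Choose $b=O(\log(nB))$, and then $\ell=O(\delta^{-2}\log^2(nB))$, such that
$$nB(3/4)^b+(nB+1)e^{-a^2\ell/8}\le\frac1{2n}.\tag{9}$$
We show that each round $i\le n$ commits more than $2b+\ell$ tokens with probability at most $1/(2n)$.

Condition on the history before the round. Let $s$ be the committed length, rounded up to a multiple of $b$. Put
$$D=\{s+b+1,\dots,s+b+\ell\},\qquad t^*=s+b+\ell+1 .$$
If $t^*>n$, at most $2b+\ell$ tokens remain and the claim is immediate. Otherwise it suffices to bound the probability that position $t^*$ is committed in this round.

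Call a sign *exposed* if an earlier call returned a row involving it. There are at most $nB$ exposed signs. Given the history, the others are independent and uniform. For a string $x$ of length $t^*-1$, let $\xi_t(x)$ be the sign that its row at position $t$ uses, and define
$$S(x)=\sum_{t\in D}x_t\,\xi_t(x).$$
Call $x$ *new* if none of these $\ell$ signs is exposed.

By the resetting property, the remaining output follows $p$ given the history and all signs. To use a particular exposed sign in $D$, the output must match a specified string on an entire uncommitted block. This has probability at most $(3/4)^b$. The terms of $S(Y_{<t^*})$ are independent signs with mean $a$. So $Y_{<t^*}$ is new and has $S\ge a\ell/2$, except with probability at most $nB(3/4)^b+e^{-a^2\ell/8}$.

To commit position $t^*$, the decoder must have queried $Y_{<t^*}$ by call $i$. At most $nB$ prefixes have been queried by then. Given the history, they are independent of the unexposed signs. The probability that one of them is new and has $S\ge a\ell/2$ is therefore at most $nBe^{-a^2\ell/8}$. Adding these probabilities and using (9) proves the claim.

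With probability at least $1/2$, each of the first $n$ rounds commits at most $2b+\ell$ tokens. Hence $\mathbb EN\ge n/(2(2b+\ell))$, which is the second bound. ∎
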